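# Sharp Constants in Relative Error Bounds for Derived Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The error mismatch between the Bayes decision rule and a model-based rule can be bounded through any *f*-divergence, and the known bound is tight when the model is unconstrained. An *m*-gram language model trained by maximum likelihood on unlimited data is constrained, since it is *derived* from the true distribution by marginalization. We ask how much this constraint improves the bound. We consider the string error, finite alphabets, and a memoryless observation model shared by both systems.

For the derived unigram, the lower bound on the Kullback-Leibler (KL) divergence doubles, and the constant 2 in the reversed KL bound drops to $2\sqrt e/(2\sqrt e-1)\approx1.435$. Both constants are optimal when string length and alphabets are unrestricted. A third bound covers every *f* with a concave derivative. For strings of length two, we find the exact KL curve for mismatches up to 0.828. For derived models of any order $m\ge2$, in contrast, the unconstrained bound remains tight for every *f* over unrestricted alphabets.

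**Index Terms**: error mismatch, *f*-divergence, language modeling, perplexity, total correlation, lautum information.

## 1. Introduction

Context lowers the perplexity of a language model, and one would like to know how much it can lower the classification error. Nussbaum-Thom et al. [1] proved a tight bound on the error mismatch and applied it to a bigram and the unigram derived from it. Their simulated points stayed away from the bound, and they attributed the gap to the dependence between the two models.

This leaves a question that, to our knowledge, has not been studied. Does deriving the model from the true distribution force a gap for all string lengths and alphabets, and if so, how large is it? The answer depends on the model order. For unigrams there is a gap, and we determine the optimal constants. From bigrams on there is none.

Section 2 reviews earlier bounds. Section 3 states the new ones, which are proved in Section 4. Section 5 gives the extremal examples, Section 6 treats strings of length two, and Section 7 concludes.

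## 2. Existing Error Bounds

Let $pr(x,c)$ be the true distribution and $q(x,c)$ a model, with decision rules $c_{pr}(x)\in\operatorname{argmax}_c pr(x,c)$ and $c_q(x)\in\operatorname{argmax}_c q(x,c)$. For convex $f$ with $f(1)=0$, the mismatch and the *f*-divergence are

$$\Delta:=\sum_x\big[pr(x,c_{pr}(x))-pr(x,c_q(x))\big],\qquad D_f(pr\|q):=E_q f(\ell),$$

where $\ell:=pr/q$ and $f(0):=f(0^+)$. Logarithms are natural.

Ney [2] bounded $\Delta$ through the variational distance. The tight bound for unconstrained models is [1, 3]

$$D_f(pr\|q)\ge\tfrac12\big(f(1+\Delta)+f(1-\Delta)\big).\tag{1}$$

Its reversed KL (RKL) and KL instances are

$$\Delta^2\le1-\exp\big(-2D_{\rm KL}(q\|pr)\big),\qquad D_{\rm KL}(pr\|q)\ge g(\Delta),\tag{2}$$

where $g(\Delta):=\frac12[(1+\Delta)\log(1+\Delta)+(1-\Delta)\log(1-\Delta)]$.

Yang et al. [4] refined the KL bound for tasks with a small Bayes error. In [5], they showed that the refinement stays tight when only the class prior is modeled, and extended it to position-wise errors. These bounds do not use that $q$ is derived from $pr$.

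For a derived unigram, $D_{\rm KL}(pr\|q)$ is the total correlation of the string. For two positions, $D_{\rm KL}(q\|pr)$ is the lautum information [6]. Dembczyński et al. [7] studied the worst-case string error regret of position-wise decisions. There, each decision uses the whole observation, and no divergence is prescribed.

## 3. Novel Bounds for Derived Models

From now on, $c=c_1^N$ and $x=x_1^N$ are strings over finite alphabets, and

$$pr(x,c)=pr(c)\prod_{n=1}^N pr_n(x_n|c_n),\qquad q(x,c)=q(c)\prod_{n=1}^N pr_n(x_n|c_n).$$

The true language model $pr(c)$ is arbitrary. Every divergence between the joint distributions equals the one between the language models.

**Definition 1** *The derived $m$-gram is the position-dependent model $q(c)=\prod_n pr(c_n|c_{n-m+1}^{n-1})$, with histories truncated at the start of the string.*

For $m=1$, the model rule decides each position $n$ from $x_n$ alone. We assume that ties are also broken from $x_n$ alone.

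**Theorem 1** *Let $q$ be the derived unigram. Then*

$$\Delta^2\le1-\exp\Big(-\frac{2\sqrt e}{2\sqrt e-1}\,D_{\rm KL}(q\|pr)\Big),\tag{3}$$

$$D_{\rm KL}(pr\|q)\ge2g(\Delta).\tag{4}$$

*If $f$ has a concave derivative on $(0,\infty)$, then with $\kappa=\sqrt e$,*

$$D_f(pr\|q)\ge\frac{f(1+\kappa\Delta)+\kappa f(1-\Delta)}{1+\kappa}.\tag{5}$$

*Over all string lengths and alphabets, the constant in (3) cannot be decreased, the factor 2 in (4) cannot be increased, and no larger $\kappa$ makes (5) true for all such $f$.*

Ineq. (1) is (5) with $\kappa=1$. In terms of the perplexity ratio $\exp D_{\rm KL}(pr\|q)$, Ineq. (4) squares the lower bound given by (2).

**Theorem 2** *Let $m\ge2$ and $0<\delta<1$. There is a sequence of problems of length $m+1$, with growing alphabets and with $q$ the derived $m$-gram, along which*

$$\Delta\to\delta\quad\text{and}\quad D_f(pr\|q)\to\tfrac12\big(f(1+\delta)+f(1-\delta)\big)\quad\text{for every } f.$$

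## 4. Proof of the Unigram Bounds

Let $J$ be the number of positions at which the unigram decision is wrong. Its mean $\sigma$ is the same under $pr$ and $q$, and $\Delta\le pr(J\ge1)\le\sigma$. For small $\sigma$, the proof exploits this equality of means. For large $\sigma$, it uses that no single string carries much model probability. Assume $\Delta>0$. We need four properties.

**Slicing** Under both distributions, given $(x,c)$, draw independent $\xi_n$ uniformly from $(0,q_n(x_n,c_n))$, where $q_n$ is the marginal at position $n$. This leaves $\ell$ unchanged. Put

$$z:=(x,\xi),\qquad S_n:=\{a:q_n(x_n,a)>\xi_n\},\qquad\pi_n:=1/|S_n|.$$

Each triple $(x_n,\xi_n,c_n)$ has the same law under $pr$ and $q$. Under $q$, the triples are independent, and given $z$ the string $c$ is uniform on $S:=\prod_nS_n$. This set contains $c_q(x)$. Define

$$h:=\mathbf 1[c_{pr}(x)\in S]\,\big(\mathbf 1[c=c_{pr}(x)]-\mathbf 1[c=c_q(x)]\big).$$

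Since $c\in S$ always holds,

$$E_{pr}h\ge\Delta,\qquad q(h=1)=q(h=-1)=:b.$$

Let $p_n:=2E(1-\pi_n)$, so that $\sum_np_n=2\sigma$ and $q(\pi_n=1)\ge(1-p_n)_+$. If all $\pi_n$ equal 1, then $h=0$. Hence $b\le F_{1/2}$, where

$$F_\tau:=\prod_n\big(1-(1-\tau)p_n\big)-\prod_n(1-p_n)_+.$$

**Chord** No $\pi_n$ lies in $(\frac12,1)$. Therefore every concave $\phi$ satisfies

$$\phi(\pi_n)\le\phi(1)+2(1-\pi_n)\big(\phi(\tfrac12)-\phi(1)\big).\tag{6}$$

**Product** Let $\sigma_1:=\frac12+\log2<1.2$. For $\frac12\le\tau<1$ and $\frac12\le\sigma\le\sigma_1$,

$$F_\tau\le\tau e^{-(1-\tau)(2\sigma-1)}.\tag{7}$$

Moreover, for all $\sigma\ge\frac12$,

$$b\le\max\big\{\tfrac14,\ \tfrac12e^{1/2-\sigma}\big\}.\tag{8}$$

*Proof.* Write $\bar\tau=1-\tau$ and sort $p_1\ge p_2\ge\dots$, padding with zeros. If $p_1\ge1$, then $F_\tau\le(1-\bar\tau p_1)e^{-\bar\tau(2\sigma-p_1)}$. This gives (7) for any $\sigma$, since $(1-r)e^r$ decreases for $r\ge0$.

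If $p_1<1$, we vary pairs of coordinates, as in Hoeffding [8]. For fixed $p_1+p_2$, the function $F_\tau$ is affine in $p_1p_2$ with slope

$$\bar\tau^2\prod_{n\ge3}(1-\bar\tau p_n)-\prod_{n\ge3}(1-p_n).$$

We have $p_3\le2\sigma/3<0.8$. On $[0,2\sigma/3]$, the concave function $\sqrt{(1-p)(1-p/2)}$ is at least $1-p/\sigma$, as the endpoints show. Using $\log(r/r')\le(r-r')/\sqrt{rr'}$ for $r\ge r'$,

$$\sum_{n\ge3}\log\frac{1-\bar\tau p_n}{1-p_n}\le\frac{\tau(2\sigma-2p_3)}{1-p_3/\sigma}=2\sigma\tau\le2.4\tau\le-2\log\bar\tau.$$

The slope is thus nonpositive. Move mass from $p_2$ to $p_1$ until $p_1=1$ or $p_2=0$, sort again, and repeat. This does not decrease $F_\tau$ and ends with $p_1=1$, which proves (7).

For (8), only the case $\sigma>\sigma_1$, $p_1<1$ remains. There

$$\prod_{j\ne n}\frac{1-p_j}{1-p_j/2}\le e^{-(2\sigma-1)/2}\le\tfrac12,$$

so $\partial F_{1/2}/\partial p_n\le0$ for all $n$. Scale the $p_n$ down until $\sigma=\sigma_1$ and apply (7). ∎

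**Moments** Let $u,v>0$, and suppose $Y\le u$, $E_qY=0$, $E_qY^2\le v$ and $E_{pr}Y\ge\Delta$. If $f'$ is concave, then

$$D_f(pr\|q)\ge\frac{v\,f(1+u\Delta/v)+u^2f(1-\Delta/u)}{u^2+v}.\tag{9}$$

This is a divergence form of the two-point comparison of Hoeffding [9] and Bentkus [10].

*Proof.* The right side is $Ef(\ell^*)$ for a variable $\ell^*$ with mean 1, variance $\Delta^2/v$, and values $\ell_0=1-\Delta/u$ and $\ell_1=1+u\Delta/v$. The right derivative of $f'$ is nonnegative and nonincreasing. After subtracting tangents at 1, $f(r)$ is therefore a nonnegative mixture of $r^2$ and the functions $(\gamma-r)_+^2$. It suffices to treat these.

For $r^2$, Cauchy-Schwarz gives $\operatorname{Var}_q\ell\ge\Delta^2/v$. For $(\gamma-r)_+^2$ and any $\alpha\ge u$, it gives

$$(\gamma-1)\alpha+\Delta\le E_q[(\gamma-\ell)(\alpha-Y)]\le\sqrt{(\alpha^2+v)\,E_q(\gamma-\ell)_+^2}.$$

Take $\alpha=u$ if $\ell_0\le\gamma\le\ell_1$, and $\alpha=(\gamma-1)v/\Delta$ if $\gamma>\ell_1$. Both choices yield $E_q(\gamma-\ell)_+^2\ge E(\gamma-\ell^*)_+^2$. For $\gamma<\ell_0$ this is trivial. ∎

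**Proof of Ineq. (5):** For $0\le\theta\le1$, put $Y:=h-\theta(J-\sigma)$. Then $E_qY=0$ and $E_{pr}Y\ge\Delta$. We have $J\ge1$ where $h=1$, $J=0$ where $h=-1$, and $\operatorname{Var}_qJ\le\sigma$. Hence

$$Y\le1-\theta(1-\sigma),\qquad E_qY^2\le2b(1-\theta)+\theta^2\sigma.$$

By (8), the following choices are available.

| Range | $\theta$ | Bound on $Y$ | Bound on $E_qY^2$ |
|---|---|---|---|
| $\sigma\le0.6$ | $1$ | $0.6$ | $0.6$ |
| $0.6\le\sigma\le1$ | $1/2$ | $(1+\sigma)/2$ | $\frac12e^{1/2-\sigma}+\frac\sigma4\le0.603$ |
| $\sigma\ge1$ | $0$ | $1$ | $e^{-1/2}$ |

The value 0.603 follows from convexity and the two endpoints. Since $e^{-1/2}>0.606$, we can apply (9) with $u=1$ and $v=e^{-1/2}$. ∎

**Proof of Ineq. (3):** Put $b_*:=1/(2\sqrt e)$ and $R:=D_{\rm KL}(q\|pr)$. The claim is $R\ge-(1-b_*)\log(1-\Delta^2)$. For $0\le\lambda<1$, Jensen's inequality applied to $E_q\log[\ell(1-\lambda h)]$ gives

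$$R\ge b\log(1-\lambda^2)-\log(1-\lambda\Delta).\tag{10}$$

*Case $\sigma\ge1$.* Here $b\le b_*$. Let $\lambda\uparrow\Delta$ in (10).

*Case $0.94\le\sigma<1$.* Put $d=1-\sigma$. By (8), $b\le b_*e^d\le\frac13$, and so $b-b_*\le d/3$. With $\lambda=4\Delta/(3+\Delta^2)$, Ineq. (10) becomes

$$R\ge-(1-b)\log(1-\Delta^2)+b\log(1-\Delta^2/9)+(1-2b)\log(1+\Delta^2/3).$$

By concavity in $\Delta^2$, the last two terms sum to at least $\frac{\Delta^2}3\log\frac{32}{27}>0.056\Delta^2$. Since $\Delta\le\sigma$, replacing $b$ by $b_*$ in the first term increases it by at most

$$\frac d3\cdot\frac{-\log(1-\sigma^2)}{\sigma^2}\,\Delta^2\le\frac{-d\log(1.94d)}{3\cdot0.94^2}\,\Delta^2<0.049\Delta^2.$$

The last step uses that $-d\log(1.94d)$ increases on $(0,0.06]$. The claim follows.

*Case $\sigma<0.94$.* By the table, (9) applies to $f=-\log$ with $u=0.97$ and $v=0.603$. Its right side vanishes at $\Delta=0$ and has derivative

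$$\frac{\Delta}{v+(u-v/u)\Delta-\Delta^2}\ge\frac{\Delta}{0.717(1-\Delta^2)}\ge\frac{2(1-b_*)\Delta}{1-\Delta^2}.$$

The first inequality holds because $u-v/u<0.35$ and $0.283\Delta^2-0.35\Delta+0.114$ has a negative discriminant. Integration proves the claim. ∎

**Proof of Ineq. (4):** Write $D:=D_{\rm KL}(pr\|q)$. Since $2g(\Delta)=\sup_{\lambda>0}[\lambda\Delta-2\log\cosh(\lambda/2)]$, it suffices to show that $D$ is at least this bracket for each $\lambda$. Put $y=e^\lambda$, choose $1\le t\le\sqrt y$, and define

$$T:=\lambda h-2\log t\cdot\Big(J-\sum_n(1-\pi_n)\Big).$$

Then $E_{pr}T\ge\lambda\Delta$. The Donsker-Varadhan inequality, in its conditional and unconditional forms, gives

$$D\ge\lambda\Delta-E_{pr}\log E_q[e^T|z],\qquad D\ge\lambda\Delta-\log E_qe^T.\tag{11}$$

Define

$$A(\pi):=\pi t^{2(1-\pi)},\qquad Z(\pi):=t^{-2\pi}\big(1+\pi(t^2-1)\big),\qquad\beta:=(y-1)(t^{-2}-y^{-1})\ge0.$$

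Without the factor $y^h$, the conditional mean of $e^T$ would be $\prod_nZ(\pi_n)$. The model string contributes $\prod_nA(\pi_n)$ to this mean, and any other string contributes at most $t^{-2}\prod_nA(\pi_n)$. Consequently,

$$E_q[e^T|z]\le\prod_nZ(\pi_n)+\beta\,\mathbf 1[|S|>1]\prod_nA(\pi_n).\tag{12}$$

*Case $\sigma\le1$.* Take $t=\sqrt y$, so that $\beta=0$. The function $\log Z$ is concave, and (6) gives $\log Z(\pi_n)\le2(1-\pi_n)\log\cosh(\lambda/2)$. The first form of (11) yields $D\ge\lambda\Delta-2\sigma\log\cosh(\lambda/2)$.

*Case $\sigma\ge\sigma_1$.* Take $t=1$. Since $b\le\frac14$, we get $E_qe^T=1+b(y+y^{-1}-2)\le\cosh^2(\lambda/2)$.

*Case $1<\sigma<\sigma_1$.* We use $1<t<2$. Then $A$ is concave on $[0,1]$ because $\log t<1$, and $Z$ is concave because $\log t\le1-t^{-2}$. Put $\eta:=(t-1)^2/t\in(0,\frac12)$. Averaging (12) and using independence, (6) and (7),

$$E_qe^T\le e^{\sigma\eta}+\beta F_{t/2}\le e^{\sigma\eta}+\tfrac14\beta t^2G,\qquad G:=\tfrac2t\,e^{-(1-t/2)(2\sigma-1)}.$$

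This is at most $\cosh^2(\lambda/2)$ provided that

$$e^{\sigma\eta}-1\le\tfrac14(1-y^{-1})\big[y-1-(y-t^2)G\big].\tag{13}$$

We have $G=1$ exactly when $\sigma$ equals

$$\sigma(t):=\frac12+\frac{\log(2/t)}{2-t}=\frac12+\frac12\sum_{j\ge0}\frac{(1-t/2)^j}{j+1}.$$

This function is convex and decreases from $\sigma_1$ to 1 on $[1,2]$. We also use

$$2-t\le1-2\eta,\qquad\tfrac14(1-t^{-3})(t^2-1)\ge1.3\eta.\tag{14}$$

The first inequality is $\eta\le(t-1)/2$. The second is equivalent to $t^3-3.2t^2+2t+1\ge0$, and this cubic exceeds $(t-1.75)^2(t+0.3)$ on $[1,2]$. We now verify (13) in two situations.

(i) Let $\sigma=\sigma(t)$ and $y\ge t^3$. By (14), the right side of (13) is at least $1.3\eta$. Convexity gives $\sigma(t)\le1+0.2(2-t)\le1.2-0.4\eta$. It remains to check that

$$\log(1+1.3\eta)-1.2\eta+0.4\eta^2\ge0.$$

This holds at $\eta=0$ and at $\eta=\frac12$, since $1.65>\sqrt e$. The derivative has the sign of $0.1-0.76\eta+1.04\eta^2$, which changes once on this interval, from positive to negative. So it holds throughout.

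(ii) Let $\sigma=1$ and $y=t^3$. From $e^{-r}\le1-r+r^2/2$ we get $G\le1+(2-t)^2/(4t)$. By (14), the right side of (13) is at least

$$1.3\eta-\frac{t^2+t+1}{16t}(2-t)^2\eta\ \ge\ 1.3\eta-\tfrac7{32}(1-2\eta)\eta\ \ge\ \eta+0.6\eta^2\ \ge\ e^\eta-1.$$

Given $\sigma$ and $y$, let $t_\sigma$ solve $\sigma(t_\sigma)=\sigma$. If $y\ge t_\sigma^3$, use (i). Otherwise take $t=y^{1/3}<t_\sigma$, so that $1<\sigma<\sigma(t)$. The left side of (13) minus its right side is convex in $\sigma$, and it is nonpositive at both endpoints by (i) and (ii). ∎

## 5. Extremal Examples for the f-Divergence Bounds

The first three examples below complete the proof of Theorem 1. Here and in Section 6, the unigram breaks ties in favor of the bit 0. To make these decisions strict, let each class with bit 1 emit an extra identifying observation with a small probability. This preserves all divergences and changes $\Delta$ arbitrarily little.

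**Kullback-Leibler** Let $N=2$ and $c_n=(x_n,s_n)$, with $x_n$ observed. Let $x_1,x_2$ be independent fair bits, $s_1=x_1\oplus x_2$ and $s_2=1-s_1$. Each $s_n$ is fair given $x_n$. The unigram decides $s=(0,0)$ and is always wrong, while the Bayes rule is always right. Thus $\Delta=1$ and $D_{\rm KL}(pr\|q)=\log4=2g(1)$.

**Reversed Kullback-Leibler** Let the string consist of $L\ge3$ unobserved bits $s$ and two exactly observed symbols $a,a'\in\mathbb Z_M$, where $M>L$. Take $\sigma$ slightly above 1. Let $Q$ be the product law on the bits with means $e_1=\frac12$ and $e_j=(\sigma-\frac12)/(L-1)$ for $j\ge2$. Write $\delta_j$ for the $j$-th unit vector and $\rho:=Q(0)=Q(\delta_1)$.

Define $\epsilon$ by $(1-\epsilon)(\sigma-1)=\epsilon\rho/2$, and put

$$w(0)=\frac\epsilon2,\qquad w(\delta_1)=\epsilon+\frac{1-\epsilon}{2\rho}\ge1,\qquad w(s)=\epsilon\ \text{ otherwise},$$

$$pr(s,a,a')=\frac{w(s)Q(s)}{M^2}+\frac{1-\epsilon}M\sum_{j=2}^Le_j\,\mathbf 1[s=\delta_j,\ a'-a=j].$$

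The total mass is 1, the bits have means $e_j$, and $a$ and $a'$ are each uniform. Hence $q=Q/M^2$ and $\ell\ge w(s)$.

The unigram decides $s=0$. Compare it with the rule that decides $\delta_j$ if $a'-a=j\in\{2,\dots,L\}$, and $\delta_1$ otherwise. This gives

$$\Delta\ge1-\epsilon(1-\rho)-L/M.\tag{15}$$

For large $M$, we therefore have $-\log(1-\Delta^2)\ge\log\frac1{2\epsilon}$, whereas

$$D_{\rm KL}(q\|pr)\le-E_Q\log w\le(1-\rho)\log\tfrac1\epsilon+\log2.$$

As $\sigma\downarrow1$ and $L\to\infty$, we get $\epsilon\to0$ and $\rho\to b_*$. The constant $1/(1-b_*)$ in (3) is thus optimal.

**Concave derivative** In the same example, take $f(r)=(\frac32\epsilon-r)_+^2$. Then

$$D_f(pr\|q)\le E_Qf(w)=\frac{\epsilon^2}4(1+2\rho).$$

By (15), $\liminf_{M\to\infty}f(1-\Delta)\ge\frac{\epsilon^2}4(1+2\rho)^2$. So (5) requires $\kappa/(1+\kappa)\le1/(1+2\rho)$, that is, $\kappa\le1/(2\rho)\to\sqrt e$. ∎

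**Proof of Theorem 2:** Let $j\in\{1,\dots,M\}$, $s,s'\in\{\pm1\}$ and $\epsilon=M^{-2}$, with $M$ large. Define

$$c_1=(j,s),\qquad c_2=\dots=c_m=j,\qquad c_{m+1}=(j,s'),$$

$$pr(j,s,s')=\frac{1+\epsilon sj+\delta ss'}{4M}.$$

The derived $m$-gram predicts $s'$ from $j$ alone, and $pr(s'|j)=\frac12$. Hence $q(j,s,s')=(1+\epsilon sj)/(4M)$. The ratio $\ell$ tends uniformly to $1+\delta ss'$, and $ss'$ is a fair sign under $q$. This gives the limit of $D_f$.

Let $x_1=s$ and $x_{m+1}=2j+s'$, and let the other observations be constant. If $x_{m+1}=2i+1$ with $1\le i<M$, the candidates for $(j,s')$ are $(i,+1)$ and $(i+1,-1)$. The model strictly prefers the one with $s'=-s$. The other has a true probability larger by $(2\delta-\epsilon)/(4M)$. The remaining observations determine the string. Therefore $\Delta=(1-1/M)(\delta-\epsilon/2)\to\delta$. ∎

## 6. Language Modeling Example

We return to the comparison of a bigram with its derived unigram. Throughout, both errors are evaluated under $pr$, as in the definition of the mismatch in [1, Sec. 2]. The formula displayed for the unigram error in [1, Sec. 6] averages under $q$ instead. That difference of errors is at most $\frac12\sum|pr-q|$ for any pair of distributions, so the Pinsker and Bretagnolle-Huber inequalities apply to it directly.

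For $N=2$, every true language model is a bigram, and $D_{\rm KL}(pr\|q)$ is the mutual information of the two classes. For $1<t<2$, define

$$\Lambda(t):=\frac{1+t^{-2}}{2(2-t)},\qquad\lambda(t):=\log t+\operatorname{arcosh}\Lambda(t).$$

Let $t_0=1.769\ldots$ be the real root of $t^3=2t+2$.

**Theorem 3** *For $N=2$ and the derived unigram,*

$$D_{\rm KL}(pr\|q)\ge\Gamma(\Delta):=\sup_{1<t<2}\big[\lambda(t)\Delta-\log\Lambda(t)\big].$$

*Equality is approached, with growing alphabets, at every mismatch in $(0,\Delta_0]$, where $\Delta_0=(t_0^6-1)/(t_0^6+t_0^2+2)=0.828\ldots$*

**Proof of Theorem 3:** Fix $t$ and put $y=e^{\lambda(t)}$, $\mu=\log t$, $\zeta=Z(\frac12)=\cosh\mu$ and $\tau=A(\frac12)=t/2$. Since $\Lambda=\zeta/(t(2-t))\ge\zeta$, we have $y\ge t^2$. Substitution gives

$$\zeta+\beta\tau=\zeta^2+\beta\tau^2=\Lambda.$$

Hence $\beta\tau(1-\tau)=\zeta(\zeta-1)$, which implies $1+\beta\ge\Lambda$ and $\beta\tau^2\ge\zeta-1\ge\mu^2/2$.

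By (11), it suffices to bound the right side of (12) by $\Lambda$. Assume $|S_1|\le|S_2|$. If $|S_2|=1$, the right side is 1.

If $|S_1|\le2\le|S_2|$, apply (6) to $Z(\pi_2)$ and $A(\pi_2)$. The result is an affine function evaluated at $2(1-\pi_2)\ge1$. This function equals $\Lambda$ at 1 and is at least $\Lambda$ at 0, so the result is at most $\Lambda$.

If $|S_1|\ge3$, then $A(\pi_n)\le A(\frac13)\le0.84\tau$, and Hoeffding's lemma [9] gives $Z(\pi_n)\le e^{\mu^2/2}$. The right side of (12) is therefore at most $\Lambda+e^{\mu^2}-\zeta^2-0.29\beta\tau^2$. Since $\mu^2<\frac12$,

$$e^{\mu^2}-\zeta^2\le e^{\mu^2}-1-\mu^2-\mu^4/3\le0.14\mu^2\le0.29\beta\tau^2.$$

This proves the inequality.

For tightness, let $t\le t_0$. The condition $y\le t^4$ is equivalent to $(t-1)^2(t^3-2t-2)\le0$, so it holds. Hence $\omega:=t^2/y-t^{-2}$ lies in $[0,y-1]$.

Take $c_n=(x_n,s_n)$ with $x_n$ observed, $x_1=a$ and $x_2=(a',k)$. Here $a,a',k$ are independent, $a$ and $a'$ are uniform on $\mathbb Z_M$, and $k\in\{1,2\}$. Given $x$, let the hidden bits have the following law.

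| $(s_1,s_2)$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ | Divisor |
|---|---|---|---|---|---|
| $k=1$ | $t/y$ | $y/t$ | $0$ | $0$ | $2\Lambda$ |
| $k=2$ | $t^2/y$ | $y$ | $1$ | $t^{-2}$ | $4\Lambda$ |

For $k=2$, exchange the entries $y$ and $1$ on a fraction $\alpha$ of the residues $a'-a$, where $(2\alpha-1)(y-1)=\omega$. If $\alpha M$ is not an integer, one residue receives a mixture of the two laws. This affects the values computed below by $O(1/M)$.

This choice makes $s_2$ fair given $x_2$ when $k=2$. The bit $s_1$ favors 1 when $k=1$, and it weakly favors 0 when $k=2$. Choose $pr(k=2)$ so that $s_1$ is fair given $x_1$.

Then $q(x)=pr(x)$, the model posterior is uniform on the possible strings, and the unigram decides $(0,0)$. The Bayes rule picks the entry $y/t$ or $y$. The table shows that $\ell=e^T/\Lambda$, and so

$$D_{\rm KL}(pr\|q)=\lambda(t)\Delta-\log\Lambda(t)+O(1/M).$$

The limiting mismatch is continuous in $t$ and tends to 0 as $t\downarrow1$. At $t=t_0$ we have $y=t^4$ and $pr(k=2)=1$, so it equals $\Delta_0$. Every value in $(0,\Delta_0]$ is therefore reached. ∎

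Expansion at $t=1$ gives $\lambda\sim(1+\sqrt3)\mu$ and $\log\Lambda\sim\frac32\mu^2$. Thus

$$\Gamma(\Delta)\sim\frac{2+\sqrt3}3\,\Delta^2\qquad(\Delta\to0),$$

compared with $\Delta^2$ from (4) and $\Delta^2/2$ from (2).

## 7. Conclusion

With a shared memoryless observation model, deriving a unigram from the true distribution strengthens the string error bounds at every string length. The KL bound doubles, and the optimal RKL constant is $2\sqrt e/(2\sqrt e-1)$. Deriving a bigram or a higher-order model gives no improvement in the worst case. The exact curves for unigrams outside the range of Theorem 3, and those for fixed small alphabets, remain open.

## 8. References

[1] Nussbaum-Thom, M., Beck, E., Alkhouli, T., Schlüter, R. and Ney, H., "Relative error bounds for statistical classifiers based on the f-divergence", Interspeech, 2197–2201, 2013.

[2] Ney, H., "On the relationship between classification error bounds and training criteria in statistical pattern recognition", IbPRIA, 636–645, 2003.

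[3] Schlüter, R., Nussbaum-Thom, M., Beck, E., Alkhouli, T. and Ney, H., "Novel tight classification error bounds under mismatch conditions based on f-divergence", IEEE Information Theory Workshop, 2013.

[4] Yang, Z., Eminyan, V., Schlüter, R. and Ney, H., "Refined statistical bounds for classification error mismatches with constrained Bayes error", arXiv:2409.01309, 2024.

[5] Yang, Z., Eminyan, V., Schlüter, R. and Ney, H., "Classification error bound for low Bayes error conditions in machine learning", ICASSP, 2025, arXiv:2501.15977.

[6] Palomar, D. P. and Verdú, S., "Lautum information", IEEE Transactions on Information Theory, 54(3), 964–975, 2008.

[7] Dembczyński, K., Waegeman, W., Cheng, W. and Hüllermeier, E., "On label dependence and loss minimization in multi-label classification", Machine Learning, 88, 5–45, 2012.

[8] Hoeffding, W., "On the distribution of the number of successes in independent trials", Annals of Mathematical Statistics, 27(3), 713–721, 1956.

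[9] Hoeffding, W., "Probability inequalities for sums of bounded random variables", Journal of the American Statistical Association, 58, 13–30, 1963.

[10] Bentkus, V., "On Hoeffding's inequalities", Annals of Probability, 32(2), 1650–1673, 2004.
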